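Claude

*Autonomous unpublished manuscript*

Research Note

# A Short Proof of Zahl's Deformation Method for Minimizing a Positive Definite Quadratic Subject to Linear Inequalities

## Abstract

Zahl's method minimizes a positive definite quadratic over a nonempty polyhedron by deforming the quadratic and following the minimizer. This note gives a short proof that the minimizer moves continuously, that its set of active inequalities changes finitely often, and that each change can be determined exactly.

The proof compares the values of finitely many rational curves. It uses no separation theorem, no Kuhn–Tucker sign conditions and no nondegeneracy assumption. It shows that the method, with the rule given here for degenerate changes, terminates in exact arithmetic with square roots. The extension to linear programming over a nonempty polyhedron is included.

## Contents

1. Introduction
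2. Definitions and Preliminaries
3. Theory of the Transitions
4. The Stages of the Algorithm
5. Example 1
6. The Three Degeneracies
7. Computation of the Transitions
8. Extension to Linear Programming

## 1. INTRODUCTION

Let $U$ be the set of points $x$ of $n$-space satisfying

$$a_j'x\ge b_j,\qquad j=1,\dots,p, \tag{1.1}$$

and consider the minimization over $U$ of

$$F(x)=x'Rx+2q'x, \tag{1.2}$$

where $R=\{r_{jk}\}$ is symmetric. Zahl [1] solves this problem by admitting the variables one at a time. Each variable enters through two deformations of the quadratic, during which one keeps track of the inequalities that hold with equality at the minimizer.

His result is distributed over a finiteness argument, three propositions and several later sections. We prove it in the following collected form.

**Theorem.** *Let $U$ be nonempty.*

*(A) Suppose the coefficients of a quadratic are affine in $t$ and its matrix is positive definite throughout a closed interval, bounded or not. Then its minimizer over $U$ is continuous and piecewise rational there. The set of active inequalities changes finitely often, and the place and outcome of every change are given by Proposition 2 below.*

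*(B) If $R$ is positive definite, the deformation method, run with this rule, finds the minimizer of $F$ over $U$ in finitely many exact arithmetic operations, comparisons and square roots. One auxiliary variable is used if $U$ misses the $x_1$-axis. The linear systems solved have order at most $2n+2$, whatever $p$ may be.*

*(C) For any vector $u$, the method applied to $x'x+u'x$, followed by one more deformation, either minimizes $u'x$ over $U$ or shows that it is unbounded below.*

The transition criteria of [1] are deduced from Proposition 2 at the end of Section 3.

The method is related to those of Houthakker [2] and Markowitz [3], and Bove [4] gave a one-stage variant. More general one-parameter programs are studied by Ritter [5], Väliaho [6], Jonker, Still and Twilt [7], and Adelgren [8].

Two existing arguments serve for comparison. Zahl's uses a separating hyperplane, continuity of the optimal value, a count of intersection points, a lemma excluding loops, and two interlocking case analyses. Dependent inequalities and ambiguous deletions are left to a detour whose success is not proved. The usual later argument, as in [8], passes to the Kuhn–Tucker conditions and covers the parameter interval by the ranges of complementary bases. It applies to more problems, but it needs the existence of nonnegative multipliers and of a feasible basis. Following a path through a tie takes a further argument. A recent one is Schmelzer's [9], for independent active inequalities and a parameter in the linear term.

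The present proof needs none of those tools. The minimizer is the best feasible point among finitely many rational curves. This one observation gives finiteness, continuity and the outcome of every tie.

The ingredients are old. The reduction to equality constraints is in [1] and underlies the method of Theil and van de Panne [10]. The comparison (2.3) occurs inside Zahl's proofs, and Proposition 3 is proved by his penalty argument. Ordering finitely many rational functions near a parameter value is the device behind Blackwell's optimal policies [11] and Jeroslow's asymptotic linear programming [12]. The contribution here is the shorter derivation, with a single transition rule that is both necessary and sufficient. No gain in running time is claimed.

Sections 2 and 3 prove (A). Section 4 links the stages, and Section 5 gives an example. Sections 6 and 7 treat degeneracy and computation, completing (B). Section 8 proves (C).

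## 2. DEFINITIONS AND PRELIMINARIES

A *deformation* is a family

$$Q(x,t)=x'R(t)x+2q(t)'x,\qquad R(t)=C+tE,\quad q(t)=c+te,$$

with $R(t)$ symmetric and positive definite on a closed interval $T$ of the real line. The ends $\alpha<\beta$ of $T$ may be infinite.

For fixed $t$, the function $Q$ is strictly convex and tends to infinity with $|x|$. It therefore has exactly one minimizer $x(t)$ on $U$. The *restriction set* is

$$I(t)=\{j: a_j'x(t)=b_j\}.$$

For $J\subseteq\{1,\dots,p\}$ let $hJ=\{x:a_j'x=b_j,\ j\in J\}$. Only sets with $hJ$ nonempty are considered. After redundant equations are discarded, $hJ$ is given by $Ax=b$, where $A$ has independent rows. The system

$$R(t)x+q(t)=A'\lambda,\qquad Ax=b \tag{2.1}$$

is nonsingular: a solution of the homogeneous system has $x'R(t)x=(Ax)'\lambda=0$, whence $x=0$ and $\lambda=0$. The solution of (2.1) satisfies $Q(x+d,t)=Q(x,t)+d'R(t)d$ whenever $Ad=0$. It is thus the unique minimizer on $hJ$, and we denote it by $x_J(t)$.

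By Cramer's rule $x_J$ is rational, with no pole in $T$. So are its *slacks* and its *value*,

$$s_{Jj}(t)=a_j'x_J(t)-b_j,\qquad v_J(t)=Q(x_J(t),t).$$

Call $x_J(t)$ *feasible* if it lies in $U$. We need two facts:

$$x_{I(t)}(t)=x(t); \tag{2.2}$$

$$\text{if } J\subseteq I(t) \text{ and } x_J(t) \text{ is feasible, then } x_J(t)=x(t). \tag{2.3}$$

*Proof:* In both cases $x(t)\in hJ$, with $J=I(t)$ in the first. If $x_J(t)\ne x(t)$, then $Q$ decreases strictly along the segment from $x(t)$ to $x_J(t)$. But an initial piece of that segment lies in $U$. In (2.2) this is because the active inequalities remain equalities and the others have positive slack. In (2.3) it is because $U$ is convex. Q.E.D.

"Just below $\tau$" means on some interval $(\tau',\tau)$. For $\tau=\infty$ it means for all large $t$.

## 3. THEORY OF THE TRANSITIONS

**Proposition 1.** *The minimizer $x(t)$ is continuous and piecewise rational, and $I(t)$ changes only finitely often.*

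*Proof:* By (2.2), $x(t)$ is the feasible $x_J(t)$ of least value. Consider the finitely many rational functions $s_{Jj}$ and $v_J-v_K$, and cut $T$ at the zeros of those that do not vanish identically. This leaves finitely many open intervals, on each of which all these functions have constant sign. A curve $x_J$ that is best among the feasible ones at one point of such an interval remains so throughout. Hence $x=x_J$ there, and $I(t)=\{j:s_{Jj}(t)=0\}$ is constant.

Let $\tau\in T$ be an end of the interval. Letting $t\to\tau$ in

$$x_J(t)\in U,\qquad Q(x_J(t),t)\le Q(y,t)\quad(y\in U)$$

gives $x_J(\tau)=x(\tau)$. Thus $x$ is continuous. Q.E.D.

Take $t$ to be decreasing; for the other direction replace $t$ by $-t$. If $\beta=\infty$ and $x(\infty)=\lim x(t)$ exists, adjoin $\infty$ to $T$, with $I(\infty)$ the restriction set of $x(\infty)$.

Let $I_1,\dots,I_m$ be the successive values of $I(t)$, neighbors being distinct. The value $I_i$ is held on an interval $T_i$, possibly a single point, with ends $t_i\ge t_{i+1}$. For $i<m$ the point $t_{i+1}$ lies in exactly one of $T_i$ and $T_{i+1}$. Equalities persist in the limit, so the *transition* $(t_{i+1},I_{i+1})$ is of one of two kinds:

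- an *addition*: $t_{i+1}<t_i$ and $I(t_{i+1})=I_{i+1}\supsetneq I_i$;
- a *deletion*: $I(t_{i+1})=I_i$, and $I(t)=I_{i+1}\subsetneq I_i$ just below $t_{i+1}$.

Fix $i$ and put $I=I_i$. The following two notions depend only on $I$ and $t_i$. In both, $\tau\in T$.

- $(\tau,J)$ is an *addition candidate* if $\tau<t_i$ and $J=\{j:s_{Ij}(\tau)=0\}\ne I$.
- $(\tau,J)$ is a *deletion candidate* if $\alpha<\tau\le t_i$, $J\subsetneq I$, no $s_{Jj}$ with $j\in I\setminus J$ vanishes identically, and $x_J$ is feasible just below $\tau$.

**Proposition 2.**

*(a) If $i=m$, there is no candidate. If $i<m$, then $(t_{i+1},I_{i+1})$ is a candidate, and no candidate has $\tau>t_{i+1}$.*

*(b) Let $i<m$ and $K=I_{i+1}$. If there is an addition candidate at $t_{i+1}$, its set is $K$. Otherwise $(t_{i+1},K)$ is a deletion candidate, and every other deletion candidate $(t_{i+1},J)$ has $v_J>v_K$ just below $t_{i+1}$.*

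The rule is therefore: **take the largest $\tau$; prefer an addition; among deletions take the least value.**

*Proof:* (a) An addition is a candidate because $x(t_{i+1})=x_I(t_{i+1})$, by (2.2) and continuity. A deletion is a candidate because, just below $t_{i+1}$, the point $x_{I_{i+1}}(t)=x(t)$ is feasible and has positive slack outside $I_{i+1}$.

An addition candidate cannot have $\tau\in T_i$, for then $x_I(\tau)=x(\tau)$ and $J=I$. A deletion candidate cannot have $\tau>t_{i+1}$. If it did, we would have $I(t)=I$ just below $\tau$, and (2.3) would give $x_J=x=x_I$ there. Every $s_{Jj}$ with $j\in I$ would then vanish on an interval, hence identically. When $i=m$, these two exclusions leave no candidate at all.

(b) An addition candidate at $t_{i+1}$ forces $t_{i+1}\notin T_i$. The transition is then an addition, and there is only one addition candidate at a given point.

Otherwise the transition is a deletion. The set of a deletion candidate is determined by its curve, since $J=\{j\in I:s_{Jj}\equiv0\}$. So if $J\ne K$, the rational curves $x_J$ and $x_K$ are distinct, and $x_J(t)\ne x_K(t)=x(t)$ just below $t_{i+1}$. As $x_J(t)$ is feasible there, its value is larger. Q.E.D.

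This proves (A). We now read off the two criteria of [1], using the numbering of the conditions there.

*Additions* ([1], Proposition 1). Conditions (i)–(iii) say that $(\tau,J)$ is an addition candidate. Conditions (iv) and (v) say that no addition or deletion candidate has a larger parameter. By Proposition 2 these conditions are necessary and sufficient for $(\tau,J)$, with $J\supsetneq I$, to be the next transition.

*Deletions* ([1], Proposition 2). Here the $a_j$, $j\in I$, are assumed independent. The criterion involves the multipliers $\lambda_j(t)$ of (2.1) for $I$, so it concerns transitions at finite parameter values, where they are defined. Conditions (i), (iii) and (iv) say that $(\tau,J)$ is a deletion candidate. Condition (ii) is

$$\lambda_j(\tau)=0\ \text{ for all } j\in I\setminus J,\quad\text{and not all these }\lambda_j\text{ vanish identically.} \tag{3.1}$$

An actual deletion satisfies (3.1). Indeed $x_J(\tau)=x_I(\tau)$ by continuity, so subtracting the two systems (2.1) and using independence gives the first clause. If the second failed, $x_I$ would solve the system for $J$ at every $t$, contrary to $x_J\not\equiv x_I$.

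The remaining conditions say that $J$ is contained in every set satisfying (i)–(iv) at $\tau$, that $\tau$ is the largest parameter with such a set, and that no addition candidate has parameter $\ge\tau$. By (a), the next transition is then a deletion at $\tau$, with $J\subseteq I_{i+1}$. This inclusion gives $v_J\le v_{I_{i+1}}$, so $J=I_{i+1}$ by (b), as the criterion asserts.

## 4. THE STAGES OF THE ALGORITHM

Let $F_k$ and $U_k$ be the quadratic and the polyhedron in $x_1,\dots,x_k$ obtained by setting the later variables to zero. Assume for now that $U_1$ is nonempty, so that every $U_k$ is.

The first stage minimizes the one-variable quadratic $F_1$ on the interval $U_1$. For $k\ge2$, remove the cross terms involving $x_k$ by putting

$$G_k=F_k-2x_k\sum_{j<k}r_{jk}x_j.$$

Stage $k$ follows the minimizer over $U_k$ through two deformations:

$$G_k+t\,x_k^2,\qquad t\text{ from }\infty\text{ to }0; \tag{4.1}$$

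$$(1-t)G_k+tF_k,\qquad t\text{ from }0\text{ to }1. \tag{4.2}$$

The matrix of $G_k$ is block diagonal, and its blocks are principal submatrices of $R$. Both families are therefore positive definite, and Section 3 applies. It remains to find where (4.1) starts.

**Proposition 3.** *Let $G$ be a quadratic with positive definite matrix, and let $V$ be a polyhedron meeting the hyperplane $x_k=0$. As $t\to\infty$, the minimizer $x(t)$ of $G+tx_k^2$ on $V$ tends to the minimizer $y$ of $G$ on $V\cap\{x_k=0\}$.*

*Proof:* For $t\ge0$ we have $G(x(t))+t\,x_k(t)^2\le G(y)$. Hence $x(t)$ is bounded and its $k$th coordinate tends to zero. Every limit point lies in $V\cap\{x_k=0\}$ and has $G\le G(y)$, so it equals $y$. Q.E.D.

On $x_k=0$, $G_k$ and $U_k$ reduce to $F_{k-1}$ and $U_{k-1}$. Thus (4.1) starts at the solution of stage $k-1$, and consequently with the same restriction set. It ends at the problem with which (4.2) begins, and (4.2) ends at $F_k$.

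By induction, stage $k$ reaches the minimizer of $F_k$ on $U_k$ after finitely many transitions. Stage $n$ solves the original problem.

## 5. EXAMPLE 1: A vertex with dependent inequalities

This is Example 3 of [1], without the inequalities that never become active. Minimize $3x_1^2+2x_2^2+2x_1x_2$ subject to

$$x_1+2x_2\ge4,\quad x_1+x_2\ge3,\quad 3x_1+x_2\ge6,\quad 5x_1+7x_2\ge17.$$

The first stage gives $(4,0)$, with restriction set $\{1\}$. In (4.1),

$$x_{\{1\}}(t)=\frac{(4t+8,\ 24)}{t+14},\qquad x_{\{2\}}(t)=\frac{(3t+6,\ 9)}{t+5}.$$

The first transition is the addition $(10,\{1,2,4\})$. Here three lines meet at $(2,1)$, and [1] makes a detour through an extra variable.

Proposition 2 applies directly. The possible deletion sets are $\emptyset$, $\{1\}$, $\{2\}$ and $\{4\}$. Only the curve of $\{2\}$ is feasible on an interval below $10$, namely on $1\le t\le4$. So the next transition is $(4,\{2\})$. It is followed by the addition $(1,\{2,3\})$ at the point $(3/2,3/2)$. No further candidate occurs in (4.1) or (4.2), and this point is the answer.

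## 6. THE THREE DEGENERACIES

*Type 1: $U_1$ is empty.* As in [1], introduce a new first variable $x_0$ and minimize $x_0^2+F(x)$ subject to $x_0+a_j'x\ge b_j$. The first stage is now feasible, so Section 4 solves this problem. Then add $tx_0^2$ and let $t$ increase from $0$ to $\infty$. After finitely many transitions the minimizer follows one rational curve. By Proposition 3 the limit of this curve solves the original problem, and the limit can be read from leading coefficients.

*Type 2: the active inequalities are dependent.* Propositions 1–3 do not assume independence, so nothing more is needed.

*Type 3: no deletion set is contained in all the others.* Proposition 2(b) decides by value.

**Example 2.** Let $Q=x'x+2t(2x_1-x_2)$, with inequalities $x_2\ge0$ and $x_1-x_2\ge0$. For $t\ge0$ the minimizer is the vertex. At $t=0$ the deletion sets are $\{1\}$ and $\{2\}$, with values $-4t^2$ and $-t^2/2$. The rule selects $\{1\}$.

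The rule also covers a deletion at $t=\infty$, which a test for vanishing multipliers can miss.

**Example 3.** Let $Q=x_1^2+(1+t)x_2^2$, with inequalities $x_1+x_2\ge1$ and $x_1+2x_2\ge1$. Then $I(\infty)=\{1,2\}$, while $I(t)=\{1\}$ for every finite $t\ge0$. The multipliers for $\{1,2\}$ are constantly $2$ and $-1$. Proposition 2 finds the deletion $(\infty,\{1\})$ without them.

## 7. COMPUTATION OF THE TRANSITIONS

Let $\rho$ be the rank of $[E\ \ e]$. In the augmented matrix of (2.1), the coefficient of $t$ has rank $\rho$. Expand any determinant in Cramer's rule by linearity in its rows. The coefficient of $t^r$ is a sum of determinants containing $r$ rows from that coefficient matrix, so it vanishes when $r>\rho$. Therefore $x_J$, its slacks and its multipliers have numerators and denominators of degree at most $\rho$. Every deformation used by the method has $\rho\le2$.

A finite transition point is a zero of a slack $s_{Jj}\not\equiv0$ with $J\subseteq I_i$. For an addition take $J=I_i$ and $j\in I_{i+1}\setminus I_i$. For a deletion take $J=I_{i+1}$ and $j\in I_i\setminus I_{i+1}$. So only finitely many parameters need be tried: the roots of certain linear or quadratic equations, and $\infty$ when the deformation starts there.

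At a trial parameter $\tau$, Proposition 2 asks only for signs of rational functions at or just below $\tau$. The latter are read from the leading term in powers of $\tau-t$, or of $1/t$ if $\tau=\infty$. If no trial parameter gives a candidate, the current set persists to the end of the deformation.

Each step is thus a finite computation with arithmetic operations, comparisons and square roots. There are at most $n+1$ variables, so (2.1) has order at most $2n+2$. This completes (B).

When the active rows are independent, (3.1) shortens the search at finite parameters. Only the isolated zeros of the slacks and multipliers of $I_i$ need be tried, at most $2p$ numbers, and only indices whose multipliers vanish can be deleted. In degenerate positions the number of subsets examined may be exponential.

## 8. EXTENSION TO LINEAR PROGRAMMING

To minimize $u'x$ over $U$, first minimize $x'x+u'x$ by (B). Then follow $x'x+t\,u'x$ as $t$ increases from $1$ to $\infty$. The matrix of (2.1) is now constant and its right side is affine in $t$. After the last transition, therefore, $x(t)=y+tw$ for known vectors $y$ and $w$.

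For every $z\in U$, optimality of $x(t)$ gives

$$u'x(t)\le u'z+\frac{z'z-x(t)'x(t)}{t}. \tag{8.1}$$

Let $t\to\infty$. If $w=0$, then $y\in U$ and $u'y\le u'z$, so $y$ solves the linear program. If $w\ne0$, the right side of (8.1) tends to $-\infty$, so $u'x$ is unbounded below on $U$. This proves (C).

The fact that a sufficiently small quadratic term yields an exact solution of a solvable linear program is also found in Mangasarian and Meyer [13].
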